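# Q-Learning for Optimal Stopping: A Short Proof of the Tsitsiklis–Van Roy Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary, self-contained proof of the theorem of Tsitsiklis and Van Roy on Q-learning with linear function approximation for optimal stopping. Time is cut into blocks determined by the step sizes. One variance computation shows that the block averages of three fixed functions of the Markov process converge. One deterministic inequality then gives convergence of the weights. The proof uses no Poisson equation, martingale convergence theorem, or limiting differential equation, and it needs no separate argument that the iterates are bounded. We obtain all four parts of the theorem, drop the requirement that the step sizes be monotone, and halve the constant in the performance bound.

## 1 Introduction

In an optimal stopping problem, one watches a random process and chooses when to give up a running reward in exchange for a terminal one. For large state spaces, Tsitsiklis and Van Roy (1997) proposed to approximate the value of continuing by a linear combination of basis functions, with weights tuned along one simulated trajectory. Their main result (their Theorem 2) states that the weights converge almost surely, identifies the limit, and bounds both the approximation error and the loss in reward. In this paper, we give a simpler proof of that result.

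The difficult part is convergence. The original proof obtains it from a general theorem of Benveniste, Métivier, and Priouret (1990, Theorem 17, p. 239), which rests on Poisson equations and martingale estimates. Later treatments of Markov noise use compactness of rescaled trajectories (Liu, Chen, and Zhang, 2025), supermartingales along a subsequence of iterates (Qian et al., 2026), or a Lyapunov function corrected by a Poisson equation (Liu, Xie, and Zhang, 2026). These three works address wider classes of algorithms, but each imposes conditions that the theorem of Tsitsiklis and Van Roy does not.

Our argument never takes an expectation of anything that involves the iterates. At every transition, the component of the update along the current error is bounded by a quadratic polynomial in that error, whose coefficients depend only on the transition. It is therefore enough to average these coefficients and a Lipschitz constant. On suitably chosen blocks of time, second moments suffice to do so. The only outside facts needed are the contraction mapping theorem and basic properties of projections and conditional expectations.

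Section 2 sets up the problem. Section 3 proves the facts about optimal stopping times on which the error bounds depend. Section 4 states and proves the main theorem and compares the proof with earlier ones. Section 5 gives two extensions, and the closing section traces the origins of the ideas. Theorems and assumptions are numbered as in the original paper.

## 2 The Optimal Stopping Problem

Let $x_0,x_1,\ldots$ be a process in $\Re^d$, and let $\mathcal F_t$ be the $\sigma$-algebra generated by $x_0,\ldots,x_t$. Stopping times refer to this filtration and may be infinite. All functions are Borel. A prime denotes transposition, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

Given a running reward $g$, a terminal reward $G$, and a discount factor $\alpha$, the value of a stopping time $\tau$ is

$$J^\tau(x)=E\Big[\sum_{t<\tau}\alpha^t g(x_t)+\alpha^\tau G(x_\tau)\,\Big|\,x_0=x\Big].$$

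Terms that carry the factor $\alpha^\tau$ are zero when $\tau=\infty$. We call $\tau$ optimal if it maximizes $E[J^\tau(x_0)]$.

## 3 Basic Theory

In this section, we characterize an optimal stopping time. The estimate that does this will also give the performance bound of Section 4.

### 3.1 Assumptions and Main Result

**Assumption 1** *The process $x_t$ is stationary, ergodic, and Markov, with transition kernel $P$ and marginal law $\pi$.*

We write $(PJ)(x)=\int J(y)P(x,dy)$. The inner product and norm of $L_2(\pi)$ are denoted by $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$. Relations between elements of $L_2(\pi)$ are understood to hold $\pi$-almost everywhere.

**Assumption 2** *Both $g$ and $G$ belong to $L_2(\pi)$.*

**Assumption 3** *We have $0<\alpha<1$.*

Define operators $T$ and $F$ by

$$TJ=\max\{G,\,g+\alpha PJ\},\qquad FQ=g+\alpha P\max\{G,Q\}.$$

**Theorem 1** *Let Assumptions 1 through 3 hold.*

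*(a) The operator $T$ has exactly one fixed point $J^*$ in $L_2(\pi)$.*

*(b) The stopping time $\tau^*=\min\{t\mid G(x_t)\ge J^*(x_t)\}$ is optimal.*

*(c) We have $J^{\tau^*}=J^*$.*

### 3.2 Preliminaries

The first lemma collects the contraction properties.

**Lemma 1** *Under Assumptions 1 through 3, $P$ is nonexpansive on $L_2(\pi)$, and $T$ and $F$ are contractions of modulus $\alpha$. Their fixed points $J^*$ and $Q^*$ satisfy $Q^*=g+\alpha PJ^*$ and $J^*=\max\{G,Q^*\}$.*

**Proof:** Jensen's inequality and stationarity give $\|PJ\|_\pi^2\le E[J^2(x_1)]=\|J\|_\pi^2$. Taking the maximum with a fixed number is 1-Lipschitz, so $T$ and $F$ are contractions of modulus $\alpha$. For $Q=g+\alpha PJ^*$, we have $\max\{G,Q\}=TJ^*=J^*$, and hence $FQ=Q$. **q.e.d.**

For $Q\in L_2(\pi)$, let $\tau_Q=\min\{t\mid G(x_t)\ge Q(x_t)\}$. The next lemma bounds the cost of using $Q$ in place of $Q^*$.

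**Lemma 2** *Under Assumptions 1 through 3, every $Q\in L_2(\pi)$ satisfies*

$$\|J^*-J^{\tau_Q}\|_\pi\le\frac{1}{1-\alpha}\|Q-Q^*\|_\pi .$$

**Proof:** Put $J=J^{\tau_Q}$. This function is in $L_2(\pi)$ because $\sum_t\alpha^t(|g(x_t)|+|G(x_t)|)$ is square integrable. By the Markov property, $J$ equals $G$ on $\{G\ge Q\}$ and $g+\alpha PJ$ elsewhere.

Let $\hat J$ equal $G$ on $\{G\ge Q\}$ and $Q^*$ elsewhere. Then $|\hat J-J|\le\alpha|P(J^*-J)|$. Also, $\hat J$ differs from $J^*=\max\{G,Q^*\}$ only where $G$ lies between $Q$ and $Q^*$, and there it differs by at most $|G-Q^*|\le|Q-Q^*|$. By Lemma 1,

$$\|J^*-J\|_\pi\le\|Q-Q^*\|_\pi+\alpha\|J^*-J\|_\pi .$$

**q.e.d.**

### 3.3 Proof of Theorem 1

Part (a) is contained in Lemma 1. Since $G\ge J^*$ exactly when $G\ge Q^*$, we have $\tau^*=\tau_{Q^*}$ almost surely, and Lemma 2 gives (c).

For (b), let $\tau$ be any stopping time. Using $g\le J^*-\alpha PJ^*$, $G\le J^*$, and $\{t<\tau\}\in\mathcal F_t$, we get

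$$E[J^\tau(x_0)]\le E\Big[\sum_{t<\tau}\big(\alpha^tJ^*(x_t)-\alpha^{t+1}J^*(x_{t+1})\big)+\alpha^\tau J^*(x_\tau)\Big]=E[J^*(x_0)].$$

Termwise conditioning and telescoping are justified because $\sum_t\alpha^t|J^*(x_t)|$ is integrable. By (c), $\tau^*$ attains this bound. **q.e.d.**

## 4 An Approximation Scheme

We now turn to the algorithm. Section 4.1 states the main theorem, Section 4.2 gives three short lemmas, and Section 4.3 completes the proof.

### 4.1 The Approximation Algorithm

Fix basis functions $\phi=(\phi_1,\ldots,\phi_K)'$, and write $(\Phi r)(x)=\phi(x)'r$ for $r\in\Re^K$. Let $z_t=(x_t,x_{t+1})$. From an arbitrary $r_0$, the algorithm computes

$$r_{t+1}=r_t+\gamma_t\,s(z_t,r_t),\tag{1}$$

where, for $z=(x,y)$,

$$s(z,r)=\phi(x)\Big(g(x)+\alpha\max\{\phi(y)'r,\,G(y)\}-\phi(x)'r\Big).$$

**Assumption 4** *The functions $\phi_1,\ldots,\phi_K$ are linearly independent elements of $L_2(\pi)$.*

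A function $f$ on a Euclidean space has *polynomial growth* if $\|f(x)\|\le C(1+\|x\|^q)$ for some $C,q>0$ and all $x$.

**Assumption 5** *(a) If $J$ has polynomial growth, so does $PJ$.*

*(b) If $J$ has polynomial growth, then $E[J(x_0)]$ is finite, and the function $x\mapsto\sum_{t\ge0}\big|(P^tJ)(x)-E[J(x_0)]\big|$ has polynomial growth.*

*(c) The functions $g$, $G$, and $\phi$ have polynomial growth.*

**Assumption 6** *The step sizes are positive and deterministic, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.*

The last two assumptions are implied by their counterparts in the original paper. There, Assumption 5(a) requires $E[1+\|x_t\|^q\mid x_0=x]\le\mu_q(1+\|x\|^q)$ for all $t$, and ours is the case $t=1$. Assumption 5(b) bounds the same series by a polynomial of a prescribed form, and the term $t=0$ then shows that $E[J(x_0)]$ is finite. Assumption 6 also requires nonincreasing step sizes.

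Let $\Pi$ be the orthogonal projection of $L_2(\pi)$ onto the span of the basis functions.

**Theorem 2** *Let Assumptions 1 through 6 hold.*

*(a) The sequence $r_t$ converges almost surely.*

*(b) Its limit is the unique vector $r^*$ with $\Pi F(\Phi r^*)=\Phi r^*$.*

*(c) This vector satisfies*

$$\|\Phi r^*-Q^*\|_\pi\le\frac1{\sqrt{1-\alpha^2}}\|\Pi Q^*-Q^*\|_\pi .$$

*(d) The stopping time $\tilde\tau=\min\{t\mid G(x_t)\ge(\Phi r^*)(x_t)\}$ satisfies*

$$E[J^*(x_0)]-E[J^{\tilde\tau}(x_0)]\le\frac1{(1-\alpha)\sqrt{1-\alpha^2}}\|\Pi Q^*-Q^*\|_\pi .$$

The original statement of (d) has 2 in the numerator.

### 4.2 Preliminaries

We first identify the candidate limit.

**Lemma 3** *Under Assumptions 1 through 4, the equation $\Pi F(\Phi r)=\Phi r$ has a unique solution $r^*$. It satisfies the inequality in Theorem 2(c), and $E[s(z_0,r^*)]=0$.*

**Proof:** By Lemma 1, $\Pi F$ is a contraction of modulus $\alpha$. Its fixed point lies in the span of the basis functions, so it equals $\Phi r^*$ for a unique $r^*$. The function $\Phi r^*-\Pi Q^*=\Pi F\Phi r^*-\Pi FQ^*$ is orthogonal to $\Pi Q^*-Q^*$. Therefore

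$$\|\Phi r^*-Q^*\|_\pi^2\le\alpha^2\|\Phi r^*-Q^*\|_\pi^2+\|\Pi Q^*-Q^*\|_\pi^2,$$

which rearranges to the stated inequality. Conditioning on $x_0$ shows that the $k$th component of $E[s(z_0,r^*)]$ is

$$\langle\phi_k,F\Phi r^*-\Phi r^*\rangle_\pi=\langle\phi_k,(I-\Pi)F\Phi r^*\rangle_\pi=0.$$

**q.e.d.**

Next we cut time into blocks. Given integers $0=t_0<t_1<\cdots$, define the $n$th block, its length, and the block average of a function $f$ by

$$B_n=\{t_n,\ldots,t_{n+1}-1\},\qquad h_n=\sum_{t\in B_n}\gamma_t,\qquad A_nf=\frac1{h_n}\sum_{t\in B_n}\gamma_tf(z_t).$$

Note that $\sum_nh_n=\sum_t\gamma_t=\infty$. The blocks should be short enough that the weights move little within each, and long enough that averaging takes place.

**Lemma 4** *Under Assumption 6, there are deterministic blocks such that*

$$h_n\to0\qquad\text{and}\qquad\sum_n\frac1{h_n^2}\sum_{t\in B_n}\gamma_t^2<\infty .$$

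**Proof:** Given $t_n$, let $\rho_n=\big(\sum_{t\ge t_n}\gamma_t^2\big)^{1/2}$, and end the block as soon as $h_n\ge\sqrt{\rho_n}$. This happens because $\sum_t\gamma_t=\infty$. The last step of the block is at most $\rho_n$, so $h_n\le\sqrt{\rho_n}+\rho_n\to0$. Moreover,

$$\frac1{h_n^2}\sum_{t\in B_n}\gamma_t^2\le\frac{\rho_n^2-\rho_{n+1}^2}{\rho_n}\le2(\rho_n-\rho_{n+1}),$$

and the right side telescopes. **q.e.d.**

The following lemma is the only probabilistic limit statement that we need.

**Lemma 5** *Under Assumptions 1, 5, and 6, with the blocks of Lemma 4, every function $f$ of polynomial growth on $\Re^{2d}$ satisfies $A_nf\to E[f(z_0)]$ almost surely.*

**Proof:** By Assumption 5(b) and stationarity, $z_0$ has finite moments of all orders. Working with one component at a time and subtracting its mean, we may assume that $f$ is scalar and $E[f(z_0)]=0$.

The function $J(x)=\int f(x,y)P(x,dy)$ has mean zero under $\pi$, and it has polynomial growth by Assumption 5(a). Let $c_k=E[f(z_0)f(z_k)]$. For $k\ge1$, we have $E[f(z_k)\mid\mathcal F_1]=(P^{k-1}J)(x_1)$, so Assumption 5(b) gives

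$$\sum_{k\ge1}|c_k|\le E\Big[|f(z_0)|\sum_{k\ge0}|(P^kJ)(x_1)|\Big]<\infty .$$

Put $C=c_0+2\sum_{k\ge1}|c_k|$. Since $\gamma_i\gamma_j\le(\gamma_i^2+\gamma_j^2)/2$,

$$E[(A_nf)^2]=\frac1{h_n^2}\sum_{i,j\in B_n}\gamma_i\gamma_j\,c_{|i-j|}\le\frac C{h_n^2}\sum_{t\in B_n}\gamma_t^2 .$$

By Lemma 4, $\sum_n(A_nf)^2$ has finite expectation. It is therefore finite almost surely, and its terms tend to zero. **q.e.d.**

### 4.3 Proof of Theorem 2

Let $r^*$ be the vector of Lemma 3. That lemma gives (c). Part (d) follows from (c) and Lemma 2 with $Q=\Phi r^*$, since the mean of a function is at most its $L_2(\pi)$ norm. For (a) and (b), it remains to show that $r_t\to r^*$ almost surely.

For $z=(x,y)$, define

$$\begin{aligned}
\xi(z)&=s(z,r^*),\\
M(z)&=\phi(x)\phi(x)'-\alpha^2\phi(y)\phi(y)',\\
L(z)&=\|\xi(z)\|+\|\phi(x)\|\big(\|\phi(x)\|+\|\phi(y)\|\big).
\end{aligned}$$

Because the maximum is 1-Lipschitz,

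$$\|s(z,r)-s(z,\bar r)\|\le L(z)\|r-\bar r\|,\qquad\|s(z,r)\|\le L(z)\big(1+\|r-r^*\|\big).\tag{2}$$

For the same reason, $s(z,r^*+u)=\xi(z)+\phi(x)(\alpha b-a)$, where $a=\phi(x)'u$ and $|b|\le|\phi(y)'u|$. Since $2a(\alpha b-a)\le\alpha^2b^2-a^2$, we obtain

$$2u's(z,r^*+u)\le2u'\xi(z)-u'M(z)u\qquad\text{for all }z,u.\tag{3}$$

By stationarity and Assumption 4, the matrix

$$\bar M=E[M(z_0)]=(1-\alpha^2)E[\phi(x_0)\phi(x_0)']$$

is positive definite. Let $2\kappa>0$ be its smallest eigenvalue. The functions $\xi$, $M$, and $L$ have polynomial growth. With the blocks of Lemma 4, Lemmas 3 and 5 show that, almost surely,

$$A_n\xi\to0,\qquad A_nM\to\bar M,\qquad A_nL\to E[L(z_0)]<\infty.\tag{4}$$

Fix a trajectory on which (4) holds. The rest of the proof is deterministic. Write

$$u_n=r_{t_n}-r^*,\qquad m_n=\max_{t_n\le t\le t_{n+1}}\|r_t-r_{t_n}\|,\qquad\lambda_n=\sum_{t\in B_n}\gamma_tL(z_t).$$

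Then $\lambda_n=h_nA_nL=O(h_n)$, which tends to zero. Summing the second bound in (2) over the block gives $m_n\le\lambda_n(1+\|u_n\|+m_n)$. Hence, once $\lambda_n\le1/2$,

$$m_n\le2\lambda_n(1+\|u_n\|).\tag{5}$$

We now expand $\|u_{n+1}\|^2$, use (2) to replace $r_t$ by $r_{t_n}$, and apply (3) and (5). For all large $n$,

$$\begin{aligned}
\|u_{n+1}\|^2&\le\|u_n\|^2+2\sum_{t\in B_n}\gamma_t\,u_n's(z_t,r_t)+m_n^2\\
&\le\|u_n\|^2+2\sum_{t\in B_n}\gamma_t\,u_n's(z_t,r^*+u_n)+2\lambda_nm_n\|u_n\|+m_n^2\\
&\le\|u_n\|^2+h_n\big(2u_n'A_n\xi-u_n'(A_nM)u_n\big)+8\lambda_n^2(1+\|u_n\|)^2 .
\end{aligned}$$

Put $v_n=\|u_n\|^2$. Since $2\|u_n\|\le1+v_n$, it follows that

$$v_{n+1}\le(1-2\kappa h_n)v_n+\epsilon_nh_n(1+v_n),\tag{6}$$

where $\epsilon_n=\|A_n\xi\|+\|A_nM-\bar M\|+16\lambda_n^2/h_n\to0$.

Take any $\eta\in(0,1)$. For all large $n$, we have $\epsilon_n\le\kappa\eta$ and $\kappa h_n<1$, so (6) gives

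$$v_{n+1}-\eta\le(1-\kappa h_n)(v_n-\eta).$$

Since $\sum_nh_n=\infty$, iterating this inequality yields $\limsup_nv_n\le\eta$. As $\eta$ was arbitrary, $u_n\to0$. By (5), $m_n\to0$ as well, and thus $r_t\to r^*$. **q.e.d.**

### 4.4 On What Has Been Simplified

Lemmas 4 and 5 and the calculation above replace both the theorem of Benveniste et al. (1990) and the verification of its hypotheses. Two tasks disappear. First, the dependence between $r_t$ and $z_t$ is never estimated, because (3) holds for every $u$ and (4) does not involve the iterates. Second, boundedness needs no separate proof, because (6) is valid however large $v_n$ may be.

The more recent proofs also require tools that are not needed here.

- Liu, Chen, and Zhang (2025) prove boundedness by applying the Arzelà–Ascoli and Moore–Osgood theorems to rescaled iterates. They then prove convergence through a differential equation. Their step sizes must be decreasing, with $\gamma_t-\gamma_{t+1}=O(\gamma_t^2)$.
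- Qian et al. (2026) are closest to us, since they too use blocks of vanishing length. They estimate a conditional drift across each block and apply supermartingale theory. They assume uniform geometric mixing, a Lipschitz constant independent of the state, and particular step sizes, such as those of order $t^{-\nu}$ with $2/3<\nu\le1$.
- Liu, Xie, and Zhang (2026) add a solution of a Poisson equation to the Lyapunov function and apply a convergence theorem for almost supermartingales. They assume bounds uniform in the state and power-law step sizes.

The last two works obtain convergence rates and treat contractions in arbitrary norms, which we do not attempt.

## 5 Extensions

The deterministic part of Section 4.3 applies whenever (4) holds for some blocks with $h_n\to0$, even blocks that depend on the trajectory. We record two consequences. Neither is needed for Theorem 2.

### 5.1 Arbitrary Initial States

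Theorem 2 remains true if the simulated trajectory starts at any fixed state $x$. The expectations in part (d) and in (4) are still taken under the stationary law.

To see this, let $\mathcal E$ be the event (4), with the blocks of Lemma 4. For every $t$, this event depends only on $x_t,x_{t+1},\ldots$. Hence $\text{Prob}[\mathcal E\mid\mathcal F_t]=p_t(x_t)$ for a function $p_t$ that does not depend on the initial law. By the stationary case, the set $S=\bigcap_t\{p_t=1\}$ has $\pi(S)=1$. Assumption 5(b), applied to the indicator of $S$, now gives

$$\text{Prob}[\mathcal E\mid x_0=x]\ge P^t(x,S)\to1 .$$

### 5.2 Harmonic Step Sizes

If $\gamma_t=a/(t+b)$ with $a,b>0$, then Theorem 2 holds for the stationary process under Assumptions 1 through 4 alone.

Let $f$ be the vector of all components of $\xi$, $M$, and $L$, minus their means. These means are finite by Assumptions 2 and 4 and the Cauchy–Schwarz inequality. Put $W_t=\sum_{i<t}f(z_i)$. Birkhoff's theorem states that the averages of an integrable stationary ergodic sequence converge almost surely to its mean. Thus $\delta_t=\sup_{i\ge t}\gamma_i\|W_i\|\to0$ almost surely.

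Since $\gamma_t-\gamma_{t+1}=\gamma_t\gamma_{t+1}/a$, summation by parts gives, for any blocks,

$$h_n\|A_nf\|=\Big\|\gamma_{t_{n+1}}W_{t_{n+1}}-\gamma_{t_n}W_{t_n}+\frac1a\sum_{t\in B_n}\gamma_t\gamma_{t+1}W_{t+1}\Big\|\le\delta_{t_n}\Big(2+\frac{h_n}a\Big).$$

Let $t_{n+1}$ be the first integer after $t_n$ for which $h_n\ge\sqrt{\delta_{t_n}}$. Then $h_n\le\sqrt{\delta_{t_n}}+\gamma_{t_n}\to0$ and $\|A_nf\|\le2\sqrt{\delta_{t_n}}+\delta_{t_n}/a\to0$. This proves (4), and convergence follows.

## 6 Conclusion

We have reduced the convergence theorem of Tsitsiklis and Van Roy to a variance bound for three fixed functions and a scalar recursion. Our contribution is the combination of the pointwise inequality (3) with the blocks of Lemma 4, which covers unbounded updates and all step sizes allowed by Assumption 6.

The ingredients have a history. The Hilbert space setting and the arguments for Lemmas 1 and 3 are due to Tsitsiklis and Van Roy (1997), and the telescoping argument of Section 3.3 is classical. Lemma 2 uses the fact that a wrong decision places $G$ between $Q$ and $Q^*$, which is familiar from regression methods for American options (Clément, Lamberton, and Protter, 2002). Van Roy (2010) studies related performance bounds, and we claim no priority for the constant in Theorem 2(d).

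Separating a condition on the noise from a deterministic convergence argument goes back at least to Kushner and Clark (1978); see also Wang, Chong, and Kulkarni (1996). Kouritzin (1996) and Tadić (2001) prove convergence of linear recursions and of temporal-difference learning under weak averaging conditions. Section 5.2 is in the spirit of those works and of Liu, Chen, and Zhang (2025). Blocks of fixed length appear in Bertsekas and Tsitsiklis (1996), and blocks of vanishing length in Qian et al. (2026). The telescoping estimate in Lemma 4 is Dini's classical device of dividing the terms of a convergent series by the square roots of its tails. Finally, comparisons of second moments similar to (3), taken in expectation, are used for Q-learning by Melo, Meyn, and Ribeiro (2008) and Chen et al. (2019).
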